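# Maximum-norm stability of non-monotone high-order schemes for multi-dimensional Riesz space fractional diffusion equations with a rough time-derivative coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study high-order finite difference schemes for Riesz space fractional diffusion equations of orders $\alpha_i\in(1,2]$ on a box. The coefficient $r(x,t)$ of the time derivative is only assumed to lie between two positive constants. Fractional centered differences of any order are used in space, and a backward differentiation formula (BDF) or the Crank–Nicolson (CN) method is used in time. These schemes are in general not monotone. We prove that they are nevertheless stable in the maximum norm, and satisfy a mesh-independent Hölder estimate, in three cases: for BDF1 and BDF2 unconditionally, for BDF3–BDF6 under an explicit bound on the contrast of $r$, and for CN when the ratios $\Delta t/h_i^{\alpha_i}$ are bounded. As a consequence, these BDF schemes converge uniformly for a class of fully nonlinear equations with continuous initial data vanishing on the boundary. Finally, an explicit example shows that the step restriction is necessary for the fourth-order CN scheme. Without it, no stability constant depending only on the bounds of $r$ exists, either in the maximum norm or in the discrete $L^2$-norm.

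**Keywords:** Riesz space fractional diffusion equations; Measurable coefficients; Non-monotone schemes; Maximum-norm stability; Discrete Hölder estimate; Compensated compactness

## 1. Introduction

Space fractional diffusion equations describe transport in which long jumps matter, a standard example being the movement of solutes in heterogeneous aquifers [1]. The coefficients of such media are seldom smooth, and quantities of interest such as peak concentrations are pointwise. It is therefore natural to ask whether accurate schemes can be trusted pointwise when the coefficients are rough.

We consider the Riesz space fractional diffusion equation
$$
r(x,t)\,u_t+Au=f\quad\text{in }\Omega\times(0,t_f],\qquad A=-\sum_{i=1}^dK_i\frac{\partial^{\alpha_i}}{\partial|x_i|^{\alpha_i}}=\sum_{i=1}^dK_i(-\partial_i^2)^{\alpha_i/2},\tag{1.1}
$$
with $u=0$ outside the box $\Omega\subset\mathbb R^d$ and $u(\cdot,0)=u_0$. Here $K_i>0$ and $1<\alpha_i\le2$, so classical diffusion is included. The only assumption on $r$ is $0<\check r\le r\le\hat r$.

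Several schemes and fast solvers are available for (1.1). Bai et al. [2] designed splitting iterations for the diagonal-plus-Toeplitz systems of a first-order scheme. Zhang et al. [3] analyzed a scheme based on the second-order fractional centered difference (FCD) formula [4], as well as a quasi-compact scheme, for which She et al. [5] later gave a mesh-independent solver. More recently, Huang et al. [6] combined CN with the fourth-order formula (4FCD) of Ding and Li [7] and constructed an optimal sine transform based preconditioner. By testing the error equation with the time difference, they obtained an $L^2$ error bound for smooth solutions that uses no regularity of $r$. That energy argument is our starting point. It does not, however, give pointwise control in several dimensions.

There are two classical routes to pointwise stability. The first is monotonicity. It underlies the convergence theory for nonlinear equations [8, 9] and the discrete versions, due to Kuo and Trudinger [10], of the Krylov–Safonov estimate [11]. But standard high-order weights may have the wrong sign [12], as those of 4FCD do for $\alpha_i$ above about $1.65$ [7], and standard time discretizations of order two do not preserve positivity for all step sizes [13]. The second route is to freeze the coefficients, as in the theory of Widlund [14] or the maximal regularity approach of Akrivis et al. [15]. This requires continuous coefficients. For non-monotone methods with rough coefficients, the estimates we know of are in Hilbert space norms; see Bokanowski et al. [16] for BDF2 and Smears and Süli [17] for discontinuous Galerkin methods.

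We show that for (1.1) neither monotonicity nor continuity is needed. Our contributions are the following.

- For FCD formulas of any order combined with BDF1 or BDF2, we prove maximum-norm stability and a Hölder estimate (Theorem 4.1). The constants are independent of the step sizes, the box and the final time, and they depend on $r$ only through $\check r$ and $\hat r$. The same holds for BDF3–BDF6 under the contrast condition (2.6), and for CN when $\Delta t/h_i^{\alpha_i}$ is bounded. We know of no earlier result of this kind for arbitrary contrast, even when all $\alpha_i=2$.
- We deduce that these BDF schemes converge uniformly for the fully nonlinear equation $H(x,t,u_t)+Au=0$, where $H$ is continuous with slopes in $[\check r,\hat r]$ (Theorem 4.2). The initial value need only be continuous and vanish on $\partial\Omega$. Neither convexity of $H$ nor smoothness of the solution is assumed.
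- We show that the step restriction is necessary for CN-4FCD whenever $\check r<\hat r$ (Theorem 5.1). In particular, the unconditional stability stated in [6] holds in the energy norm, but it does not hold in the discrete $L^2$-norm uniformly over bounded coefficients.

The main observation is that, on scales much larger than the mesh, discrete solutions approach solutions of (1.1) with a different coefficient that obeys the same bounds. This follows from the energy inequality by Tartar's compensated compactness argument [18]. The limit equation has a maximum principle, and we transfer its consequences back to the scheme by blow-up arguments in the manner of Avellaneda and Lin [19], Simon [20] and Serra [21]. This requires a Liouville theorem for the limit equation. The parabolic theory of [22] does not cover jumps confined to the coordinate axes, and [23] treats a stationary problem, so we prove that theorem here by De Giorgi–Stampacchia iteration [24].

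Section 2 introduces the schemes and their energy estimates. Section 3 proves the Liouville theorem. Stability and convergence are established in Section 4, and the unstable example is given in Section 5. Section 6 concludes the paper.

## 2. Fully-Discrete Scheme

Let $h_i$ be the spatial steps, $\Delta t$ the time step and $t_m=m\Delta t$. Grid functions are defined on the whole spatial lattice. We approximate $A$ by $T=\sum_iT_i$, where
$$
T_iu(x)=\frac{K_i}{h_i^{\alpha_i}}\sum_{j\in\mathbb Z}s^{(i)}_ju(x+jh_ie_i),\qquad \sum_js_j^{(i)}e^{\mathbf ij\theta}=b_i(\theta)\Big|2\sin\frac\theta2\Big|^{\alpha_i}.\tag{2.1}
$$
Here $b_i$ is any even, strictly positive trigonometric polynomial with $b_i(0)=1$. The choice $b_i=1$ gives the second-order formula, and $b_i=1+\frac{\alpha_i}6\sin^2\frac\theta2$ gives 4FCD. Suitable $b_i$ give every even order.

Drop the index $i$ for a moment. The weights for $b=1$ are
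$$
g_j=\frac{(-1)^j\Gamma(\alpha+1)}{\Gamma(\alpha/2-j+1)\Gamma(\alpha/2+j+1)},
$$
and $s_j$ is a finite combination of their shifts with coefficients summing to one. For $\alpha<2$, Stirling's formula gives
$$
s_j=s_{-j},\qquad\sum_js_j=0,\qquad s_j=-(c_\alpha+o(1))|j|^{-1-\alpha},\tag{2.2}
$$
where $c_\alpha|y|^{-1-\alpha}$ is the jump kernel of $(-\partial^2)^{\alpha/2}$. For $\alpha=2$ the first two relations hold and the stencil is finite. In both cases,
$$
s_j\le0\ \text{ for large }|j|,\qquad\sum_j|s_j|\min\{1,|j\theta|^2\}\le C|\theta|^\alpha.\tag{2.3}
$$

Let $Eu^m=u^{m-1}$, $\delta_t=\rho(E)/\Delta t$ and $\sigma=\sigma(E)$. For BDF$k$, $1\le k\le6$, take $\rho(\xi)=\sum_{j=1}^k(1-\xi)^j/j$ and $\sigma=1$. For CN take $k=1$, $\rho(\xi)=1-\xi$ and $\sigma(\xi)=(1+\xi)/2$. The scheme is
$$
Lu^m:=r^m\delta_tu^m+T\sigma u^m=f^m\quad\text{at the nodes in }\Omega,\quad m\ge k,\tag{2.4}
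$$
with $u=0$ at all other nodes. The nodal values $r^m\in[\check r,\hat r]$ are arbitrary. Each step is a symmetric positive definite diagonal-plus-Toeplitz system.

We use two classical facts [25]. First, $\rho(\xi)/(1-\xi)$ has no zero in $|\xi|\le1$. Second,
$$
|\arg(\rho(\xi)/\sigma(\xi))|\le\pi-\vartheta\qquad(|\xi|<1),\tag{2.5}
$$
where $\vartheta=90^\circ$ for BDF1, BDF2 and CN, and $\vartheta\approx86.03^\circ,73.35^\circ,51.84^\circ,17.84^\circ$ for BDF3–BDF6. Put
$$
r_0=\frac{\hat r+\check r}2,\qquad\kappa=\frac{\hat r-\check r}2,\qquad\mu=\Delta t\sum_iK_ih_i^{-\alpha_i}.
$$
We call the scheme *admissible* if
$$
\kappa<r_0\sin\vartheta\tag{2.6}
$$
and, for CN only, $\mu\le\mu_0$ for an arbitrary fixed $\mu_0$. Condition (2.6) is automatic for BDF1, BDF2 and CN. For BDF3–BDF6 it holds when $\hat r/\check r\le830,\ 46,\ 8.3,\ 1.88$, respectively.

In Sections 2–4 all schemes are admissible. Constants depend only on $d$, $\alpha_i$, $b_i$, the time method, $\check r$, $\hat r$, $\mu_0$ and any fixed auxiliary functions.

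**Notation.** Rescaling each $x_i$, we assume $K_i=1$. For $z=(x,t)$ let
$$
|z|=\max\{|t|,|x_1|^{\alpha_1},\dots,|x_d|^{\alpha_d}\},\qquad\tau=\max\{\Delta t,h_1^{\alpha_1},\dots,h_d^{\alpha_d}\}.
$$
The function $|z|^{1/2}$ is subadditive. Let $B_\ell(x)=\{y:|y_i-x_i|^{\alpha_i}\le\ell\ \text{for all } i\}$ and $Q_\ell(z)=B_\ell(x)\times[t-\ell,t]$. The center is omitted when it is the origin. To *rescale* means to apply $x_i\mapsto\ell^{1/\alpha_i}x_i$, $t\mapsto\ell t$. This preserves admissibility.

In the lemmas, unless stated otherwise, functions are defined for $t\le0$ and the origin is a node. A grid function is identified with a step function, constant on cells centered at the spatial nodes and on the intervals $(t_{m-1},t_m]$. We write $\|\cdot\|$ for the norm of $L^2(\mathbb R^d\times(-\infty,0])$ and $\|\cdot\|_\Omega$ for the part of it coming from nodes in $\Omega$. Further,
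$$
\|w\|_T^2=\langle Tw,w\rangle,\qquad\|u\|_*=\sup_z(1+|z|)^{-1/5}\|u\|_{L^2(Q_1(z))}.
$$
Let $\mathcal H$ be the domain of $A^{1/2}$ in $L^2(\mathbb R^d)$. A *cutoff* is the square of a $C_c^\infty$ function with values in $[0,1]$.

**Lemma 2.1.** *Let $L_0=r_0\delta_t+T\sigma$. If $w$ vanishes outside $\Omega$ and for all sufficiently negative $t$, then*
$$
r_0\sin\vartheta\,\|\delta_tw\|\le\|L_0w\|_\Omega,\qquad\|\delta_tw\|+\|Tw\|_\Omega\le C\|Lw\|_\Omega.\tag{2.7}
$$

*Proof.* Diagonalize the restriction of $T$ to $\Omega$. On an eigenvector with eigenvalue $\lambda>0$, the sequence $\delta_tw$ is obtained from $L_0w$ by the lower triangular Toeplitz matrix with symbol $\rho/(r_0\rho+\lambda\Delta t\,\sigma)$. By (2.5), this symbol is analytic in the unit disc with modulus at most $1/(r_0\sin\vartheta)$. The same number bounds the norm of the matrix, which proves the first inequality.

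Since $|Lw-L_0w|\le\kappa|\delta_tw|$, we get $(r_0\sin\vartheta-\kappa)\|\delta_tw\|\le\|Lw\|_\Omega$. The equation then bounds $\|T\sigma w\|_\Omega$. For CN, use $Tw=T\sigma w+\frac12\Delta t\,T\delta_tw$ and $\Delta t\|T\|\le C\mu_0$. ∎

**Lemma 2.2.** *Let $\zeta,\chi$ be cutoffs with $\chi=1$ near $\operatorname{supp}\zeta$. If $\tau$ is small and $\chi u$ vanishes outside $\Omega$, then*
$$
\|\delta_t(\zeta u)\|+\|T(\zeta u)\|_\Omega+\|\zeta u\|_T\le C\big(\|\zeta Lu\|_\Omega+\|u\|_*\big).
$$
*If $\tau_n\to0$ and the right side is bounded along $u_n$, then $\zeta u_n$ is precompact in $L^2$. Its limits lie in $H^1(L^2)\cap L^2(\mathcal H)$, with the corresponding bound.*

*Proof.* On $\operatorname{supp}\zeta$ we have, for some $c>0$,
$$
L((1-\chi)u)=\sum_i\sum_{|jh_i|\ge c}h_i^{-\alpha_i}s_j^{(i)}\,\sigma[(1-\chi)u](\cdot+jh_ie_i).\tag{2.8}
$$
By (2.2) and Minkowski's inequality, its $L^2$-norm there is at most $C\|u\|_*$. We may thus replace $u$ by $\chi u$ and prove the estimate with $\|u\|$ in place of $\|u\|_*$.

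For $\phi\in C_c^\infty$ we claim that
$$
\begin{gathered}
\|[\delta_t,\phi]w\|+\|T[\sigma,\phi]w\|+\|[[T,\phi],\phi]w\|\le C\|w\|,\\
\|[T,\phi]w\|\le C(\|w\|+\|w\|_T).
\end{gathered}\tag{2.9}
$$
The first two terms are bounded because $\phi$ is Lipschitz in $t$ and, for CN, $\Delta t\|T\|\le C$. With $\Delta_jw=w(\cdot+jh_ie_i)-w$, we have
$$
\begin{aligned}
[[T_i,\phi],\phi]w&=h_i^{-\alpha_i}\sum_js_j(\Delta_j\phi)^2\,w(\cdot+jh_ie_i),\\
[T_i,\phi]w&=w\,T_i\phi+h_i^{-\alpha_i}\sum_js_j\,\Delta_j\phi\,\Delta_jw.
\end{aligned}
$$
By (2.3), $h_i^{-\alpha_i}\sum_j|s_j|\min\{1,|jh_i|^2\}\le C$. By (2.3) and Parseval's identity, $h_i^{-\alpha_i}\sum_j|s_j|\|\Delta_jw\|^2\le C\|w\|_T^2$. These bounds and the Cauchy–Schwarz inequality give (2.9).

Write $\zeta=\phi^2$, $\bar u=\sigma u$ and $X=\|\delta_t(\zeta u)\|+\|T(\zeta u)\|_\Omega$. Since $[T,\phi^2]=2[T,\phi]\phi-[[T,\phi],\phi]$, Lemma 2.1 and (2.9) yield
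$$
X\le C\big(\|\zeta Lu\|_\Omega+\|\phi\bar u\|_T+\|u\|\big).
$$
Moreover,
$$
\|\phi\bar u\|_T^2=\langle T(\zeta\bar u),\bar u\rangle-\tfrac12\langle[[T,\phi],\phi]\bar u,\bar u\rangle\le C(X+\|u\|)\|u\|.
$$
Young's inequality now bounds $X$, and $\|\zeta u\|_T^2\le X\|u\|$.

Finally, $\delta_t$ controls the backward difference quotient, because $\rho(\xi)/(1-\xi)$ has no zero in the closed disc. Also $\|\Delta_jw\|^2\le C|jh_i|^{\alpha_i}\|w\|_T^2$. The Kolmogorov–Riesz theorem gives precompactness. The bounds pass to the limit by weak lower semicontinuity in time and by Fatou's lemma in the spatial frequency. ∎

The next lemma identifies the limits. The coefficients $r_n$ may oscillate on the grid scale.

**Lemma 2.3.** *Let $\tau_n\to0$ and $u_n\to u$ in $L^2_{\rm loc}$, with $\|u_n\|_*$ bounded. Let $\mathcal O\subset\{t<0\}$ be an open set, each compact subset of which lies in $\Omega_n\times\mathbb R$ for large $n$. Suppose that $f_n=L_nu_n\to f$ in $L^2_{\rm loc}(\mathcal O)$. Then $\partial_t(\zeta u)$ and $A(\zeta u)$ belong to $L^2$ for every cutoff supported in $\mathcal O$, and*
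$$
\bar r\,u_t+Au=f\quad\text{in }\mathcal O
$$
*for some measurable $\bar r$ with $\check r\le\bar r\le\hat r$.*

*Proof.* Take $\zeta,\chi$ as in Lemma 2.2, supported in $\mathcal O$. By (2.2), the sums (2.8) converge in $L^2(\operatorname{supp}\zeta)$ to $A((1-\chi)u)$. Hence we may replace $u_n$ by $\chi u_n$ and modify $f_n$ accordingly. Lemma 2.2, applied to $\chi$, then shows that $\delta_tu_n$ and $Tu_n$ are bounded in $L^2$. Outside $\Omega_n$ the bound on $Tu_n$ follows from (2.2), since the support is at a positive distance.

For $\varphi\in C_c^\infty$, we have $\delta_t\varphi\to\varphi_t$ and, by (2.1), $T\sigma\varphi\to A\varphi$ in $L^2$. Summation by parts gives $\delta_tu_n\rightharpoonup u_t$ and $T\sigma u_n\rightharpoonup Au$. Mollifying $u$ on a scale that tends to zero slowly, we obtain grid functions $\varphi_n$ with
$$
(\varphi_n,\delta_t\varphi_n,T\sigma\varphi_n)\to(u,u_t,Au)\quad\text{strongly in }L^2.\tag{2.10}
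$$

Put $e_n=u_n-\varphi_n$. Then $\delta_te_n$ and $L_0e_n$ tend weakly to zero, while $\|e_n\|\to0$ and $\|e_n\|_T^2\le\|Te_n\|\|e_n\|\to0$. Apply the first inequality of (2.7) to $\zeta e_n$. The commutators tend to zero by (2.9), so
$$
\liminf_{n\to\infty}\big(\|\zeta L_0e_n\|^2-\kappa^2\|\zeta\delta_te_n\|^2\big)\ge0.
$$
On the other hand, $|L_0u_n-f_n|\le\kappa|\delta_tu_n|$ on $\operatorname{supp}\zeta$. Square this, integrate against $\zeta^2$ and substitute $u_n=\varphi_n+e_n$. The cross terms tend to zero, and we obtain
$$
\|\zeta(r_0u_t+Au-f)\|^2\le\kappa^2\|\zeta u_t\|^2.
$$
Since $\zeta$ is arbitrary, $|r_0u_t+Au-f|\le\kappa|u_t|$ almost everywhere. Take $\bar r=(f-Au)/u_t$ where $u_t\ne0$, and $\bar r=r_0$ elsewhere. ∎

## 3. The Limit Equation and Its Liouville Theorem

In this section $\Omega$ is any product of open intervals, possibly unbounded. We write $\mathcal L=r\partial_t+A$, with $r$ measurable and $\check r\le r\le\hat r$. Equations and inequalities for $\mathcal L$ are understood in the sense of distributions. Define
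$$
W(x)=\prod_i(1+x_i^2)^{-1/2},\qquad\Psi(z)=1+(1+t^2)^{1/10}+\sum_i(1+x_i^2)^{\alpha_i/10}.
$$
Then $(1+|z|)^{1/5}\le\Psi\le C(1+|z|)^{1/5}$ and $|\mathcal L\Psi|\le C$. Moreover,
$$
\sum_{j\in\mathbb Z^d}W(j)^2\Psi(j,0)^2<\infty.\tag{3.1}
$$
For a bounded interval $I$, let $\mathcal V(I)$ consist of the functions $v$ with $Wv\in H^1(I;L^2)\cap L^2(I;\mathcal H)$. Let $\mathcal V$ consist of the functions with $\|v\|_*<\infty$ that lie in $\mathcal V(I)$ for every bounded $I\subset(-\infty,0)$. This class is preserved by rescaling and by spatial translation, and it contains $\Psi$. Put $q=2+2/(d+1)$.

**Lemma 3.1.** *Let $v\in\mathcal V(I)$ be nonpositive outside $\Omega$ and at the initial time. If $\mathcal Lv\le g$ in $\Omega\times I$ and $Wg\in L^2$, then*
$$
\|Wv_+\|_{L^q(\mathbb R^d\times I)}\le C_{|I|}\,\|Wg_+\mathbf 1_{\{v>0\}}\|_{L^2(\mathbb R^d\times I)}.
$$
*In particular, $v\le0$ if $g=0$.*

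*Proof.* Write $WAW^{-1}=A+N$. A direction with $\alpha_i=2$ contributes to $N$ a first-order operator with bounded coefficients. A direction with $\alpha_i<2$ contributes
$$
c_{\alpha_i}\,\mathrm{p.v.}\!\int\Big(1-\frac{W(x)}{W(x+ye_i)}\Big)w(x+ye_i)\,|y|^{-1-\alpha_i}\,dy.
$$
The part $|y|\le1$ is estimated as in (2.9). For $|y|>1$ the ratio is at most $C|y|$, so this part is bounded on $L^2$ because $\alpha_i>1$. Thus $\|Nw\|_{L^2}\le C\|w\|_{\mathcal H}$. The off-diagonal kernel of $A+N$ is nonpositive, and therefore
$$
\langle(A+N)w,w_+\rangle\ge\langle(A+N)w_+,w_+\rangle\ge-C\|w_+\|_{L^2}^2.\tag{3.2}
$$

Let $r_j\to r$ almost everywhere be mollifications of $r$, with values in $[\check r,\hat r]$. Put $w=Wv$ and $g_j=Wg_+\mathbf 1_{\{v>0\}}+|(r_j-r)w_t|$. Consider
$$
r_j\partial_ty_j+(A+N)y_j=g_j\quad\text{in }\mathbb R^d\times I,
$$
with zero initial value. Testing with $\partial_ty_j$ and using Gronwall's inequality gives
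$$
\|y_j\|_{L^2}+\|\partial_ty_j\|_{L^2}+\|Ay_j\|_{L^2}\le C\|g_j\|_{L^2},
$$
with $C$ independent of $j$. The same estimate gives existence, by the method of continuity starting from $r_0\partial_t+A$.

Since $r_j$ is Lipschitz, testing with the negative part of $y_j$ and using (3.2) and Gronwall's inequality shows that $y_j\ge0$. Hence $(w-y_j)_+$ vanishes wherever $v\le0$, and in particular outside $\Omega$. It is a valid test function in $\Omega$: truncation, dilation and mollification approximate it by nonnegative smooth functions supported there. Testing the inequality for $w-y_j$ in the same way gives $w\le y_j$.

As $\alpha_i>1$, the estimate above controls $y_j$ in $H^1(\mathbb R^d\times I)$, which embeds in $L^q$. So $\|w_+\|_{L^q}\le C\|g_j\|_{L^2}$. Let $j\to\infty$. ∎

**Lemma 3.2.** *For each $F>0$ there is $\omega_*>0$ with the following property. Let $v\in\mathcal V$ satisfy $v\le0$ outside $\Omega$ and $\mathcal Lv\le F$ in $\Omega$. If $|\{v>0\}\cap Q_1(z)|\le\omega_*$ for all $z$, then $v\le\Psi$.*

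*Proof.* For $0\le a\le1$ put
$$
y_a=(v/\Psi-a)_+,\qquad\omega_a=\sup_z|\{y_a>0\}\cap Q_1(z)|,\qquad Y_a=\sup_z\|y_a\|_{L^q(Q_1(z))}.
$$
Fix $z_0=(x_0,t_0)$. Apply Lemma 3.1, with the weight $W(\cdot-x_0)$, to $(t-t_0+2)(v-a\Psi)$ on $(t_0-2,t_0)$. Where this function is positive, its source is at most $C_F(1+\Psi y_a)$. Divide by $\Psi(z_0)$ and use $\Psi(z)\le C\Psi(z_0)\Psi(z-z_0)$ together with (3.1). This gives
$$
Y_a\le C_F\Big(\omega_a^{1/2}+\sup_z\|y_a\|_{L^2(Q_1(z))}\Big)<\infty.
$$
The last supremum is at most $\omega_a^{1/2-1/q}Y_a$. For small $\omega_*$ it can be absorbed, so $Y_a\le C_F\omega_a^{1/2}$. With $a_n=1-2^{-n}$, Chebyshev's inequality yields $\omega_{a_{n+1}}\le C_F2^{qn}\omega_{a_n}^{q/2}$. Since $q>2$, we have $\omega_{a_n}\to0$ if $\omega_*$ is small enough. ∎

**Lemma 3.3.** *Let $p(s)=(1-s^2)_+^3$. Given $\ell,V>0$, there is $\lambda>0$ such that*
$$
\Phi(x,t)=e^{-\lambda(t-t_0)}\prod_ip\Big(\frac{x_i-y_i-V_i(t-t_0)}{\ell^{1/\alpha_i}}\Big)
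$$
*satisfies $\mathcal L\Phi\le0$ everywhere, for all $y$, $t_0$ and $|V_i|\le V$.*

*Proof.* By the product form, it suffices to show that for each $a>0$ there is $C_a$ with $a|p'|+(-\partial^2)^{\alpha/2}p\le C_ap$. This is clear on compact subsets of $(-1,1)$. Near $s=\pm1$ and for $|s|\ge1$, the left side is nonpositive. Indeed, for $\alpha<2$ the function $(-\partial^2)^{\alpha/2}p$ is continuous and strictly negative on $|s|\ge1$, where $p'=0$. For $\alpha=2$, we have $p''\ge a|p'|$ near $\pm1$. ∎

We call $\Phi$ a *barrier* starting from $B_\ell(y)$ at time $t_0$.

**Theorem 3.1** (Liouville). *There is $\nu\in(0,1/10]$, depending only on $d,\alpha_i,\check r,\hat r$, with the following property. If $u\in\mathcal V$ vanishes outside $\Omega$, solves $\mathcal Lu=0$ in $\Omega$, and satisfies $\|u\|_{L^2(Q_1(z))}\le C(1+|z|)^\nu$, then $u$ is constant.*

*Proof.* *Step 1: pointwise growth.* Apply Lemma 3.2 to $\pm u/\Lambda-\Psi$, where $\Lambda$ is a large multiple of $\|u\|_*$. The measure condition holds by Chebyshev's inequality, so $|u|\le C\|u\|_*\Psi$. Applying this to rescalings of $u$ gives $|u|\le CR^\nu$ on $Q_R$ for $R\ge1$. Hence
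$$
S=\sup_{R\ge1}R^{-\nu}\operatorname{osc}_{Q_R}u<\infty.
$$
We shall find $c_0>0$ and $\nu$ such that every solution satisfies
$$
\operatorname{osc}_{Q_R}u\le R^\nu\ \text{ for all }R\ge1\quad\Longrightarrow\quad\operatorname{osc}_{Q_1}u\le1-c_0/2.\tag{3.3}
$$
By rescaling, (3.3) gives $S\le(1-c_0/2)S$, and so $S=0$.

*Step 2: two nonnegative functions.* Assume the hypothesis of (3.3), and let $\varepsilon>0$ be small. Put $R_0=\varepsilon^{-10}$ and $a=\operatorname{ess\,inf}_{Q_{R_0}}u$. Choose $\nu$ so that $R_0^\nu\le1+\varepsilon$. Then $0\le u-a\le1+\varepsilon$ on $Q_{R_0}$, and $|u-a|\le|z|^{1/10}\le\varepsilon\Psi$ elsewhere. Therefore
$$
v_1=u-a+\varepsilon\Psi,\qquad v_2=a+1-u+\varepsilon\Psi
$$
are nonnegative, and $|\mathcal Lv_j|\le C\varepsilon$ in $\Omega$. No constant below depends on $\varepsilon$.

*Step 3: a lower bound on a small box.* Suppose first that $B_{100}\not\subset\Omega$. Since $u=0$ outside $\Omega$, one of $v_1,v_2$, call it $v$, is at least $1/2$ on the whole exterior. The exterior contains a box $B_1(y)$ with $y$ bounded. Set $\ell'=1$ and $t_0=-2$.

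Suppose next that $B_{100}\subset\Omega$. For cutoffs supported over $\Omega$, the proof of Lemma 2.2 applies to $u-a$, with $\partial_t$ and $A$ in place of $\delta_t$ and $T$. Here (2.7) is replaced by $r_0\|w_t\|\le\|r_0w_t+Aw\|$, and the quantity $X$ is finite by the equation and the commutator bounds. Since $\|u-a\|_*\le C$ and $\alpha_i>1$, it follows that $u-a$ is bounded in $H^1(B_1\times(-3,-2))$.

By Poincaré's inequality and averaging over disjoint cylinders, for each small $\ell$ this region contains a cylinder $Q_\ell(z_1)$ on which the variance of $u$ is at most $C\ell$. Let $v=v_1$ if the mean of $u-a$ on it is at least $1/2$, and $v=v_2$ otherwise. Then $v<1/3$ on at most a fraction $C\ell$ of this cylinder.

Rescale $Q_\ell(z_1)$ to $Q_1$ and apply Lemma 3.2 to $\Lambda(\zeta/3-v)$. Here $\Lambda=12\max_{Q_1}\Psi$, and $\zeta$ is a fixed cutoff supported in $Q_1$ and equal to one on a smaller cylinder. The bound $F$ does not depend on $\ell$, so a fixed small $\ell$ meets the measure condition. Thus $v\ge1/4$ where $\zeta=1$. In the original variables, $v(\cdot,t_0)\ge1/4$ on a box $B_{\ell'}(y)\subset B_1$ of fixed size, for some $t_0\in(-3,-2)$.

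*Step 4: propagation.* In either case, consider the barriers that start from $B_{\ell'}(y)$ at time $t_0$ and whose centers pass through a point of $Q_1$. Their velocities are bounded. In the second case their supports stay in $\{|x_i|\le8\}\subset\Omega$. Hence in both cases $\Phi/4-v-C\varepsilon(t-t_0)$ is a subsolution that is nonpositive outside $\Omega$ and at time $t_0$. By Lemma 3.1 it is nonpositive.

It follows that $v\ge c_0-C\varepsilon$ on $Q_1$, and so $\operatorname{osc}_{Q_1}u\le1-c_0+C\varepsilon$. Fixing $\varepsilon$ small proves (3.3). ∎

## 4. Stability and Convergence in the Maximum Norm

Choose $\nu$ so that Theorem 3.1 holds for every subset of the coordinate directions. For the empty subset the theorem is trivial. Put $\gamma=\nu/2$ and
$$
[u]_S=\sup\big\{|u(z)-u(z')|/|z-z'|^\gamma:\ z\ne z'\text{ nodes in }S\big\}.
$$
The subscript is omitted when $S$ is the whole half-space. Suprema of $Lu$ are taken over nodes in $\Omega$.

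**Lemma 4.1.** *For each $\varepsilon>0$ there is $R$ with the following property, for all step sizes. If $u$ vanishes outside $\Omega$, $[u]\le1$ and $\sup_{Q_R}|Lu|\le1/R$, then $|u(z)-u(0)|\le\varepsilon$ at all nodes $z\in Q_1$.*

*Proof.* Otherwise there are schemes, functions $u_n$, radii $R_n\to\infty$ and nodes $z_n\in Q_1$ with
$$
[u_n]\le1,\qquad\sup_{Q_{R_n}}|L_nu_n|\to0,\qquad|u_n(z_n)-u_n(0)|>\varepsilon.\tag{4.1}
$$
We pass to subsequences freely.

*Step 1: reduction to bounded $\tau_n$.* If $h_i\to\infty$, then $|T_iu_n|\le Ch_i^{\alpha_i(\gamma-1)}\to0$, and $z_n$ lies in the slice $x_i=0$. Restricting to this slice preserves (4.1) and removes the direction $i$. We remove all such directions.

If $\Delta t\to\infty$, then $z_n$ lies at time $0$, so at least one spatial direction remains. The method cannot be CN, because $\mu\le\mu_0$. Since $|\delta_tu_n|\le C\Delta t^{\gamma-1}\to0$, the time-independent functions $u_n(\cdot,0)$ satisfy (4.1) on grids with time step $1$. We may therefore assume that $\tau_n$ is bounded.

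*Step 2: choice of a large scale.* For a node $z$, let $\Theta_n(z,\ell)$ be $\ell^{-\gamma}$ times the standard deviation of $u_n$ on $Q_\ell(z)$. Cells that meet $Q_\ell(z)$ have their nodes in $Q_{4\ell}(z)$. Hence $\Theta_n\le C$. For the same reason, $u_n$ stays within $\varepsilon/4$ of $u_n(0)$ and of $u_n(z_n)$ on cylinders of fixed size at $0$ and at $z_n$, respectively. Thus $\Theta_n(0,M)\ge c_M>0$ for each $M\ge4$.

Choose a node $z^*$ and $\ell^*\ge M$ at which $\Theta_n(z,\ell)(\ell+|z|)^{-\gamma}$ is at least half its supremum over all nodes and all $\ell\ge M$. Then $\ell^*+|z^*|$ and $1/\Theta_n(z^*,\ell^*)$ are bounded in terms of $M$, uniformly in $n$. Let $M=M_n\to\infty$ slowly. Rescale $Q_{\ell^*}(z^*)$ to $Q_1$, and normalize $u_n$ to have standard deviation one on $Q_1$.

The resulting functions $v_n$ live on grids with $\tau_n\to0$, and $L_nv_n\to0$ uniformly on bounded sets. By the choice of $(z^*,\ell^*)$, their standard deviation on $Q_\ell(z)$ is at most $C\ell^\gamma(\ell+|z|)^\gamma$ for $\ell\ge1$. Comparing means on dyadic cylinders gives
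$$
\|v_n-c_n\|_{L^2(Q_1(z))}\le C(1+|z|)^\nu,\tag{4.2}
$$
where $c_n$ is the mean of $v_n$ on $Q_1$.

*Step 3: the limit.* The endpoints of the rescaled boxes converge in $[-\infty,\infty]$ and define a box $\Omega$, possibly empty. If $\Omega\ne\mathbb R^d$, then $v_n$ vanishes on a fixed unit cylinder. In that case $c_n$ is bounded, and we replace it by zero.

In both cases Lemma 2.2 applies to $v_n-c_n$ with any fixed cutoffs, once $n$ is large. So $v_n-c_n\to v$ in $L^2_{\rm loc}$, up to $t=0$. For cutoffs translated by $j\in\mathbb Z^d$, the resulting bound on $v$ is $C\Psi(j,0)$. A partition of unity and (3.1) show that $v\in\mathcal V$.

The limit vanishes outside $\Omega$ and inherits (4.2). By Lemma 2.3 it solves $\mathcal Lv=0$ in $\Omega$ for some coefficient in $[\check r,\hat r]$. Theorem 3.1 shows that $v$ is constant. But its standard deviation on $Q_1$ is one, a contradiction. ∎

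**Lemma 4.2.** *Let $u$ vanish outside $\Omega$.*

(i) *For each $\varepsilon>0$,*
$$
[u]_{Q_1}\le\varepsilon\Big([u]+\sup_{Q_2}|Lu|\Big)+C_\varepsilon\sup_{Q_1}|u|.
$$

(ii) *If $u$ vanishes at all time levels up to $-t_m$, then $\sup|u|\le Ct_m\sup|Lu|$.*

(iii) *If $u^0,u^1,\dots$ solves (2.4) and $m\ge4k$, then*
$$
t_m^\gamma\,[u]_{\{t_m/2\le t\le t_m\}}\le C\Big(\max_{j\le m}\|u^j\|_\infty+t_m\max_{k\le j\le m}\|f^j\|_\infty\Big).
$$

*Proof.* For (i), normalize the bracket to one and take two nodes of $Q_1$ at distance $\ell$. Center at the later node, rescale by $\ell$ and multiply by $\ell^{-\gamma}$. The source is multiplied by $\ell^{1-\gamma}$. For $\ell\le\ell_\varepsilon$, Lemma 4.1 therefore bounds the Hölder quotient by $\varepsilon$. For larger $\ell$, the last term in (i) bounds it.

If $u$ is bounded, then $[u]<\infty$. Taking the supremum of (i) over all centers, absorbing and rescaling, we get
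$$
\ell^\gamma[u]\le C\big(\ell\sup|Lu|+\sup|u|\big)\qquad\text{for all }\ell>0.\tag{4.3}
$$
In (ii) we have $\sup|u|\le t_m^\gamma[u]$. Take $\ell$ to be a large multiple of $t_m$ in (4.3).

For (iii), multiply $u$ by the piecewise linear function of $t$ that equals $0$ up to $t_m/4$ and $1$ from $t_m/2$ on. The commutator with $L$ is at most $C\max_{j\le m}\|u^j\|_\infty/t_m$. Now use (4.3) with $\ell=t_m$. ∎

Lemma 4.2 controls the effect of the source. To control bounded initial data as well, we must show that violations of the maximum principle are summable over dyadic time scales. The next lemma provides this. Put $\beta=\gamma/2$.

**Lemma 4.3.** *Let $v\ge0$ be a grid function with $v(0)=0$ and $[v]\le1$. Suppose that $L(v-\eta t)=0$ at all nodes of $Q_1$, where $\eta>0$. If $\tau$ is small enough, then $\eta\le C\tau^\beta$.*

*Proof.* Let $F(\ell)=\ell^{-\beta}\big(\ell^{\gamma-1}[v]_{Q_\ell}+\eta\big)$. We claim that there is a constant $M$ such that
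$$
F(\ell)\le\tfrac12\sup_{\ell'\ge\ell}F(\ell')\qquad\text{for }M\tau\le\ell\le1/M.\tag{4.4}
$$
This implies
$$
\eta(M\tau)^{-\beta}\le\sup_{\ell\ge M\tau}F(\ell)=\sup_{\ell\ge1/M}F(\ell)\le M^\beta(M+\eta),
$$
and the lemma follows for small $\tau$.

Suppose that (4.4) fails for a sequence $M\to\infty$. After rescaling and normalizing, we obtain $v_n\ge0$ and $\eta_n>0$ with $\tau_n\to0$, $v_n(0)=0$ and
$$
[v_n]_{Q_1}+\eta_n=1,\qquad[v_n]_{Q_R}\le2R^{1-\beta}\quad(R\ge1).\tag{4.5}
$$
The equation $L_n(v_n-\eta_nt)=0$ holds on cylinders that exhaust the half-space.

Let $\chi$ be a cutoff equal to one near $Q_2$, and put $w_n=\chi v_n$. Then $[w_n]\le C$. From now on, $\Omega$ is a fixed box containing the spatial support of $\chi$. On $Q_2$,
$$
g_n:=L_n(w_n-\eta_nt)=-L_n((1-\chi)v_n).
$$
Only distant weights enter (2.8), so $g_n\ge0$ by (2.3). By (4.5), we also have
$$
[g_n]_{Q_2}\le C\sum_i\sum_{|jh_i|\ge c}h_i^{-\alpha_i}|s_j^{(i)}|\,(1+|jh_i|^{\alpha_i})^{1-\beta}\le C.
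$$

Put $\Lambda_n=1+g_n(0)$. Along a subsequence, $w_n/\Lambda_n\to w$ uniformly, $g_n/\Lambda_n\to g$ uniformly on $Q_2$, and $\eta_n/\Lambda_n\to\eta$. Apply Lemma 2.3 to $(w_n-\eta_n\max\{t,-3\})/\Lambda_n$. It gives
$$
\mathcal Lw=g+\bar r\eta\ge0\quad\text{in the interior of }Q_2,\tag{4.6}
$$
where $\mathcal L=\bar r\partial_t+A$. The function $w$ is continuous and nonnegative, and $w(0)=0$.

Suppose that $w(y,t_0)>0$ at an interior point of $Q_2$. Take a thin barrier $\Phi$ that starts near $y$ at time $t_0$ and whose center reaches the origin at time $0$. Its support stays in an open box $\Omega'$ with closure in the interior of $B_2$. Let $\chi'(x)$ be a cutoff supported in that interior and equal to one near $\overline{\Omega'}$. Since $w\ge0$, we have $\mathcal L(\chi'w)\ge0$ in $\Omega'$. Also $\chi'w\in\mathcal V(t_0,t_1)$ for every $t_1<0$. Lemma 3.1 gives $w\ge c\Phi$ for some $c>0$, which contradicts $w(0)=0$.

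Hence $w=0$ on $Q_2$. Then $\mathcal Lw=Aw\le0$ in its interior, and (4.6) forces $g=0$ and $\eta=0$. It follows that $\Lambda_n\to1$, $\eta_n\to0$ and $\sup_{Q_1}w_n\to0$, while $L_nw_n=g_n+r_n\eta_n$ is bounded on $Q_2$. Lemma 4.2(i) now gives $[v_n]_{Q_1}\to0$, contradicting (4.5). ∎

**Theorem 4.1** (Stability). *Let $1<\alpha_i\le2$, and let the scheme (2.4) be admissible. For arbitrary nodal coefficients $r^m\in[\check r,\hat r]$, every solution satisfies*
$$
\|u^m\|_\infty\le C\Big(\max_{j<k}\|u^j\|_\infty+\Delta t\sum_{j=k}^m\|f^j\|_\infty\Big).\tag{4.7}
$$
*For $m\ge4k$, it also satisfies the Hölder estimate up to the boundary*
$$
t_m^\gamma\,[u]_{\{t_m/2\le t\le t_m\}}\le C\Big(\max_{j<k}\|u^j\|_\infty+t_m\max_{k\le j\le m}\|f^j\|_\infty\Big).\tag{4.8}
$$
*The constants $C$ and $\gamma>0$ depend only on $d,\alpha_i,b_i,\check r,\hat r$, the time method and, for CN, $\mu_0$.*

*Proof.* By Lemma 4.2(iii), it suffices to prove (4.7). We use induction on $d$. For $d=0$, (4.7) is the zero-stability of the time method. Let $d\ge1$, assume first that $f=0$, and continue the scheme for all time. Put $U(t)=\max_{t_m\le t}\|u^m\|_\infty$.

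*Step 1: large times.* We claim that
$$
U(2t)\le U(t)+C(\tau/t)^\beta U(2t)\qquad\text{for }t\ge C\tau.\tag{4.9}
$$
After rescaling, normalizing and possibly changing sign, we may assume that $t=1$, that $U(2)=1>U(1)$, and that $u=1$ at a node with time in $(1,2]$. Put $\eta=(1-U(1))/4$. Let $z^*=(x^*,t^*)$ maximize $u-\eta t$ over all nodes with $0\le t\le2$.

The maximum is at least $1-2\eta=(1+U(1))/2$. Hence $t^*>1$ and $u(z^*)\ge1/2$. By Lemma 4.2(iii), $u$ has bounded Hölder seminorm for $t^*/2\le t\le t^*$. Since $u$ vanishes outside $\Omega$, all nodes of $Q_c(z^*)$ lie over $\Omega$, for a fixed $c\in(0,1/4]$.

The function $v=u(z^*)+\eta(t-t^*)-u$ is nonnegative and vanishes at $z^*$. For $t<t^*/2$, replace it by its values at the first time level not below $t^*/2$. Then $[v]\le C$ and $L(v-\eta t)=0$ on $Q_c(z^*)$. After a fixed rescaling, Lemma 4.3 gives $\eta\le C\tau^\beta$. This is (4.9).

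Apply (4.9) at $t=2^jM\tau$, $j\ge0$, with $M$ a large constant. Since $\sum_j2^{-j\beta}<\infty$, we obtain $\sup_tU(t)\le CU(M\tau)$.

*Step 2: the initial layer.* Replacing the starting values by zero creates a source of size at most $C\Delta t^{-1}\max_{j<k}\|u^j\|_\infty$. By Lemma 4.2(ii),
$$
U(t_m)\le Cm\max_{j<k}\|u^j\|_\infty\qquad(m\ge1).
$$
This bounds $U(M\tau)$ when $\Delta t\ge c_1\tau$, where $c_1<1$ is chosen below.

If $\Delta t<c_1\tau$, then $\tau=h_i^{\alpha_i}$ for some $i$. On each slice $x_i=\text{const}$, the function $u$ solves a $(d-1)$-dimensional scheme with source $-T_i\sigma u$, of size at most $CU/\tau$. The induction hypothesis, restarted at time $t\ge t_{k-1}$, gives
$$
U(t+c_1\tau)\le C_1U(t)+C_2c_1U(t+c_1\tau).
$$
Fix $c_1$ with $C_2c_1\le1/2$. A bounded number of these steps reaches $M\tau$. This proves (4.7) for $f=0$.

*Step 3: the source.* By Lemma 4.2(ii), a source concentrated at level $j$ produces a value of size at most $C\Delta t\|f^j\|_\infty$ at that level. Afterwards the response solves the homogeneous scheme. Summing over $j$ proves (4.7). ∎

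**Remark 4.1.** Suppose that the zero extension of the exact solution is smooth and the starting values are sufficiently accurate. Then (4.7) gives the error bound $O(\Delta t^k+\sum_ih_i^4)$ in the maximum norm for admissible BDF$k$-4FCD schemes, in any dimension. The linear systems have the same form as in [6], so for $\alpha_i<2$ the optimal preconditioner of that paper applies to them.

Rough coefficients arise unavoidably when a nonlinear equation is linearized. Let $H(x,t,s)$ be continuous on $\overline\Omega\times[0,t_f]\times\mathbb R$, with difference quotients in $s$ between $\check r$ and $\hat r$. Consider the equation and its BDF scheme
$$
H(x,t,u_t)+Au=0,\qquad H(x,t_m,\delta_tu^m)+Tu^m=0.\tag{4.10}
$$
This class contains the Isaacs equations $u_t=\min_a\max_b\{-c_{ab}Au+f_{ab}\}$ with finitely many controls, continuous coefficients and $1/\hat r\le c_{ab}\le1/\check r$.

**Theorem 4.2** (Convergence). *Let $u_0\in C(\overline\Omega)$ vanish on $\partial\Omega$. Use a BDF method satisfying (2.6), with $t_f$ a time level and with starting values that tend uniformly to $u_0$. Then the scheme in (4.10) is uniquely solvable, and its solutions converge uniformly on $\overline\Omega\times[0,t_f]$ as $\Delta t,h_1,\dots,h_d\to0$ in any manner. The limit is the unique continuous solution of (4.10) that equals $u_0$ at $t=0$, vanishes outside $\Omega$, and lies in $\mathcal V(t_0,t_f)$ for all $t_0>0$.*

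*Proof.* Each step minimizes a strictly convex coercive function, so it has a unique solution. We can write $H(x,t_m,\delta_tu^m)=H(x,t_m,0)+r^m\delta_tu^m$ with $r^m\in[\check r,\hat r]$. Thus $u$ solves (2.4) with a bounded source, and (4.8) gives equicontinuity for positive times. For $\varphi\in C_c^\infty(\Omega)$, applying (4.7) to $u-\varphi$ gives
$$
\|u^m-u_0\|_\infty\le C\|\varphi-u_0\|_\infty+C_\varphi t_m+o(1).
$$
This is equicontinuity at $t=0$. Every sequence of discrete solutions therefore has a uniformly convergent subsequence $u_n\to u$. By Lemma 2.2, the limit lies in the stated class.

To identify it, localize by a cutoff $\chi$ as in the proof of Lemma 2.3, and take $\varphi_n$ as in (2.10) for $\chi u$. In the interior of $\{\chi=1\}$, the function $\chi u_n-\varphi_n$ solves a linear scheme whose coefficient is a difference quotient of $H$. Its source is
$$
-T((1-\chi)u_n)-H(x,t,\delta_t\varphi_n)-T\varphi_n,
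$$
which converges there in $L^2_{\rm loc}$ to $-H(x,t,u_t)-Au$. Since $\chi u_n-\varphi_n\to0$, Lemma 2.3 shows that this limit is zero.

The difference $v$ of two solutions in the stated class satisfies $\mathcal Lv=0$ for some measurable coefficient. Apply Lemma 3.1 to $\pm v-\varepsilon$ on $(t_0,t_f)$ with $t_0$ small. This gives $v=0$, so the solution is unique and the whole family converges. ∎

## 5. An Unstable Example for the CN-4FCD Scheme

Poor behavior of CN for nonlinear equations with rough data has been observed numerically [26]. The following exact discrete solution shows that, for (1.1), the restriction on $\mu$ cannot be weakened.

**Theorem 5.1** (Instability). *Fix $\Omega$, $t_f$ and $\check r<\hat r$, and let $\Delta t=t_f/M$. There are $c,C>0$ such that, on every sufficiently fine spatial grid, some coefficients $r^m\in[\check r,\hat r]$ and some solution of CN-4FCD with $f=0$ and $u^0\ne0$ satisfy*
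$$
\max_{m\le M}\|u^m\|\ge\big(c\min\{M,\mu\}-C\big)\|u^0\|.
$$
*Here $\|\cdot\|$ may be either the spatial maximum norm or the discrete $L^2$-norm.*

*Proof.* The 4FCD weights are $s_j=g_j+\frac\alpha{24}(2g_j-g_{j-1}-g_{j+1})$. They satisfy $s_j\le0$ for $j\ge3$ by [7] when $\alpha<2$, and these weights vanish when $\alpha=2$. From $g_1<0$, $g_2\le g_3\le0$ and $g_0\ge|g_2|$, we get $s_1\le g_1$ and $s_2\le\frac\alpha{24}|g_1|$. Using $\sum_js_j=0$, we find for all integers $a,b\ge0$ that
$$
\sum_{j=-a}^b(-1)^js_j\ge s_0-2\sum_{j\ge2}|s_j|=2\big(|s_1|-s_2-|s_2|\big)\ge\tfrac53|g_1|.\tag{5.1}
$$

At the nodes in $\Omega$, indexed by $(j_1,\dots,j_d)$, put
$$
e=\frac{(-1)^{j_1+\dots+j_d}}\mu,\qquad w=\frac{\Delta t}{2r_0}\,Te,
$$
where both functions are extended by zero. By (5.1), $c\le|w|\le C$ at every node in $\Omega$. Fix $0\ne\varphi\in C_c^\infty(\Omega)$ and define
$$
u^m=(-1)^m(w-2me)+\varepsilon m\varphi.
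$$
Direct computation gives
$$
\begin{aligned}
u^m-u^{m-1}&=2(-1)^mw-(-1)^m(4m-2)e+\varepsilon\varphi,\\
-\tfrac{\Delta t}2T(u^m+u^{m-1})&=2r_0(-1)^mw-\varepsilon\,t_{m-1/2}\,T\varphi.
\end{aligned}
$$
Let $r^m$ be the second expression divided by the first. Since $T\varphi$ is bounded, $r^m=r_0+O(\varepsilon)$ for $m\le\min\{M,\varepsilon\mu\}$. For a fixed small $\varepsilon$ we thus have $r^m\in[\check r,\hat r]$, and $u$ solves the scheme at these levels. At later levels, continue with $r^m=r_0$.

In the stated range $|u^m-\varepsilon m\varphi|\le C$, while $u^0=w$. The estimate follows. ∎

**Remark 5.1.** By Theorems 4.1 and 5.1, along any sequence of grids whose steps tend to zero, CN-4FCD is maximum-norm stable uniformly in $r$ if and only if $\mu$ is bounded. For $\Delta t=h_1=\dots=h_d=h$, the amplification can be as large as a multiple of $h^{1-\max_i\alpha_i}$.

The stability proof in [6, Theorem 2.1] bounds the spectral radius of each one-step matrix. When $r$ depends on time, this does not bound their product. The energy norm $\langle Tu^m,u^m\rangle^{1/2}$ is still nonincreasing for $f=0$, and the convergence and preconditioning theorems of [6] are not affected.

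## 6. Conclusions

For (1.1) with a merely bounded positive coefficient, high-order FCD schemes are stable in the maximum norm and have uniformly Hölder continuous solutions at positive times. This holds unconditionally for BDF1 and BDF2, under (2.6) for BDF3–BDF6, and for CN when $\mu$ is bounded. The last condition is necessary for CN-4FCD. The estimates also give uniform convergence of the admissible BDF schemes for the nonlinear equations (4.10).

The constants come from compactness arguments and are not explicit. We do not know whether (2.6) is necessary for BDF3–BDF6. The proof also relies on there being a single scalar coefficient, and it does not cover independent rough coefficients in the different directions.
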